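\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Dbb}{\mathbb D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\uX}{\underline X}
\newcommand{\uA}{\underline A}
\newcommand{\sparse}{\mathrm{sparse}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Sparse noncommutative certificates of logarithmic degree]{Sparse Noncommutative Certificates of Logarithmic Degree for Free Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}

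\begin{abstract}
We study what is lost by exploiting sparsity in noncommutative eigenvalue optimization under the running intersection property. Two classes of problems are treated. In the first, the variables are symmetric contractions, subject to polynomial inequalities that hold strictly when all variables outside a separator vanish. In the second, they are unitaries subject to group relations, and adjacent cliques induce the same virtually free group on their separator. In both classes, any dense certificate for a sparse polynomial $f$ yields a sparse certificate for $f+\varepsilon$ of degree $O(\log(1/\varepsilon))$, with constants depending on the instance. Hence the sparse hierarchy converges geometrically whenever the dense one is exact, and in particular for every sparse objective on the noncommutative polydisc. The geometric rate cannot be improved. For partially commuting symmetries, it is guaranteed by the commutation graph of the separators precisely when that graph is chordal. As an application, every sum of squares bound on a bipartite Bell inequality, of any degree, holds up to a negligible error for efficient strategies that are only computationally nonsignaling.
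\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The smallest eigenvalue of a noncommutative (nc) polynomial under polynomial constraints can be approximated from below by semidefinite programs that search for weighted sums of hermitian squares (SOHS) \cite{HM04,NPA08,PNA10}. With $n$ variables, the matrices at order $s$ of this \emph{dense} hierarchy have about $n^s$ rows. A \emph{sparse} hierarchy groups the variables into small overlapping cliques and admits only squares that involve a single clique. Each order is then much cheaper, but a higher order may be needed. This article asks how much higher.

For commuting variables, sparse hierarchies are due to Waki, Kim, Kojima and Muramatsu \cite{WKKM06}. Lasserre \cite{Las06} proved their convergence under the running intersection property (RIP), and Korda, Magron and R\'ios-Zertuche \cite{KMR25} obtained errors that decay like a power of $1/s$. Nie, Qu, Tang and Zhang \cite{NQTZ24} characterized finite convergence and showed that it can fail.

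The sparse nc hierarchy was introduced by Klep, Magron and Povh \cite{KMP22}. Their analysis, by amalgamation of operator algebras, is qualitative. They also observed that sparsity has a price. On convex nc semialgebraic sets a single dense program gives the optimum \cite{CKP12,HKM12}, whereas the sparse program of the same order need not \cite[Section~5]{KMP22}. Convergence rates for dense hierarchies over the Pauli algebra were found recently \cite{KLM26,ABRB26}, and rates for sparse nc hierarchies are proposed as a problem in \cite{KLM26}. A computable rate valid for all instances is excluded, already for the dense hierarchy, by undecidability \cite{Lin25}. We therefore isolate the part of the error that is caused by sparsity. Given a dense certificate, how quickly can sparse certificates approach the bound it proves?

The same question arises in cryptography. The compiler of Kalai, Lombardi, Vaikuntanathan and Yang \cite{KLVY23} replaces the spatial separation in a Bell experiment by encryption. Compiled scores exceed the commuting operator value by at most $o(1)$ \cite{KMPSW25}. Bounds with a \emph{negligible} error follow from certificates in which every square involves only one measurement of the first party \cite{NZ23,CFNZ25,KPR25}, and these are sparse certificates. Cui, Falor, Natarajan and Zhang \cite{CFNZ25} showed that dense certificates of degree one can be put in this form.

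\subsection*{Contributions}
In Section~\ref{sec:main} we convert a dense certificate for a sparse $f$ into sparse certificates of order $s$ for $f+\rho^s$, where $\rho<1$ depends on the instance (Theorem~\ref{th:main}). The variables there are unitaries. The group of each clique is arbitrary, but adjacent cliques must induce the same virtually free group on their separator, and inequality constraints must satisfy a Slater condition.

Section~\ref{sec:eig} transfers this result to the setting of \cite{KMP22}, for subsets of the nc polydisc that are strictly feasible on the separators (Assumption~\ref{hyp:slater}). For such sets the sparse hierarchy converges, and it converges geometrically if the dense hierarchy is exact. The latter holds for every sparse objective when the constraints are concave. A quartic in three variables shows that nothing faster than a geometric rate is true in general.

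Section~\ref{sec:graph} shows that freeness is the reason for the rate. For partially commuting symmetries with an exact dense hierarchy, the worst-case convergence is finite, geometric, or no faster than $s^{-2}$, according as the commutation graph of the separators is complete, chordal but not complete, or not chordal. In Section~\ref{sec:bell} we deduce that SOHS bounds of any degree on bipartite Bell inequalities hold, up to a negligible error, for efficient and computationally nonsignaling strategies.

The proof of Theorem~\ref{th:main} is an equivariant form of the decomposition of positive semidefinite matrices with a chordal pattern \cite{AHMR88}. The translates of a dense certificate are arranged along a Bass--Serre tree, and we separate them by finitely many sums and orthogonal complements. This stepwise shortening is similar in spirit to Bergman's treatment of modules over coproducts \cite{Ber74}. The Cohn--Lewin theorem on free group algebras then provides a spectral gap on each separator, and the gap gives the rate.

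\section{Notation and Definitions}\label{sec:prelim}

\subsection{Noncommutative polynomials}
Let $\R\langle\uX\rangle$ be the free $*$-algebra on symmetric letters $X_1,\dots,X_n$. For a finite set $S$ of symmetric polynomials, $\mathcal D_S$ is the class of tuples $\uA$ of bounded self-adjoint operators with $w(\uA)\succeq0$ for all $w\in S$. The quadratic module $\cM(S)$ consists of the finite sums of terms $q^*wq$ with $w\in S\cup\{1\}$. For symmetric $f$ put
\[
\lambda_{\min}(f,S):=\inf\{\langle f(\uA)\xi,\xi\rangle:\uA\in\mathcal D_S,\ \|\xi\|=1\}.
\]
The nc polydisc is given by $\Dbb:=\{1-X_1^2,\dots,1-X_n^2\}$. If $\Dbb\subseteq S$, then $f-\lambda\in\cM(S)$ for every $\lambda<\lambda_{\min}(f,S)$, by \cite[Theorem~1.2]{HM04}. We call the dense hierarchy \emph{exact} for $f$ if $f-\lambda_{\min}(f,S)\in\cM(S)$.

\subsection{Sparsity patterns}
Fix \emph{cliques} $I_1,\dots,I_p$ covering $\{1,\dots,n\}$, with $p\ge2$. We always assume RIP: for each $k\ge2$ there is an index $l(k)<k$ such that
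\[
J_k:=I_k\cap(I_1\cup\dots\cup I_{k-1})\subseteq I_{l(k)}.
\]
The sets $J_2,\dots,J_p$ are the \emph{separators}. Every constraint is assumed to lie in one of the algebras $\R\langle\uX(I_k)\rangle$, and we put $S_k:=S\cap\R\langle\uX(I_k)\rangle$. A polynomial is \emph{sparse} if it lies in the sum of these algebras.

Let $\cM(S)^k_s$ be the set of sums of terms $q^*wq$ with $q\in\R\langle\uX(I_k)\rangle$, $w\in S_k\cup\{1\}$ and $2\deg q+\deg w\le2s$. The hierarchy of \cite{KMP22} is
\begin{equation}\label{eq:hier}
\begin{aligned}
\cM(S)^{\sparse}_s&:=\cM(S)^1_s+\dots+\cM(S)^p_s,\\
\lambda_s^{\sparse}(f,S)&:=\sup\{\lambda:f-\lambda\in\cM(S)_s^{\sparse}\}.
\end{aligned}
\end{equation}
Its values are lower bounds for $\lambda_{\min}(f,S)$. We study it under the following hypothesis.

\begin{assumption}[Strict feasibility on separators]\label{hyp:slater}
We have $\Dbb\subseteq S$. Moreover, there is $c>0$ such that $w(\uA)\succeq c$ for every $w\in S\setminus\Dbb$, every $k\ge2$, and every tuple $\uA$ of self-adjoint contractions with $A_i=0$ for $i\notin J_k$.
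\end{assumption}

This holds trivially for $S=\Dbb$. It requires no convexity and no bound on the degrees.

\subsection{Unitary variables}
Now let the variables be unitaries $U_1,\dots,U_n$. For each $k$ let $R_k$ be a finite set of group words in the variables of $I_k$, which are constrained to equal $1$. Put
\[
G_k:=\langle U_i,\ i\in I_k\mid R_k\rangle,\qquad G:=\langle U_1,\dots,U_n\mid R_1\cup\dots\cup R_p\rangle .
\]
Polynomials are now elements of the group algebra $\C G$, with $\gamma^*=\gamma^{-1}$ for $\gamma\in G$. Degrees in $\C G_k$ refer to word length in $G_k$. We also allow inequality constraints $S=S_1\cup\dots\cup S_p$, where $S_k\subseteq\C G_k$ is a finite, possibly empty, set of self-adjoint elements. The definitions above carry over, with $\C G_k$ in place of $\R\langle\uX(I_k)\rangle$ and unitary representations of $G$ in place of tuples. We omit $S$ from the notation when it is empty.

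A group is \emph{virtually free} if it has a free subgroup of finite index. Finite groups are included. An operator $\Omega$ is \emph{positive definite} if $\langle\Omega\eta,\eta\rangle>0$ for all $\eta\ne0$.

\begin{assumption}[Free separators]\label{hyp:group}
For every $k\ge2$ the following hold.
\begin{enumerate}[\rm(i)]
\item A word in the variables of $J_k$ is trivial in $G_k$ if and only if it is trivial in $G_{l(k)}$. Thus these variables generate the same group $H_k$ in both.
\item The group $H_k$ is virtually free.
\item Every $w\in S$ is positive definite in every unitary representation of $G$ induced from a unitary representation of $H_k$.
\end{enumerate}
\end{assumption}

By (i) and RIP, $G$ is the amalgam of the groups $G_k$ along the subgroups $H_k$. In particular, all these groups embed in $G$ \cite[\S I.4.4]{Ser80}.

For a subgroup $\Lambda\le G$ and $a\in\C G$, let $a|_\Lambda$ be obtained by deleting the terms outside $\Lambda$. A column $a\in(\C G)^d$ supported on distinct cosets $x_1\Lambda,\dots,x_r\Lambda$ can be written uniquely as $\sum_\alpha x_\alpha a_\alpha$ with $a_\alpha\in(\C\Lambda)^d$. We call the column obtained by stacking the $a_\alpha$ the \emph{$\Lambda$-coordinates} of $a$. Then
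\begin{equation}\label{eq:coord}
(a^*b)|_\Lambda=\sum_\alpha a_\alpha^*b_\alpha .
\end{equation}
In particular, restriction to $\Lambda$ maps SOHS to SOHS.

\section{Sparse Certificates of Logarithmic Degree}\label{sec:main}

We begin with three classical tools. Groups act on trees and on modules from the right.

\begin{theorem}[{\cite[\S I.4.4]{Ser80}}]\label{th:tree}
Under Assumption~\ref{hyp:group}\textup{(i)}, $G$ acts on a tree $\cT$ with a subtree $Y$ that contains exactly one vertex or edge from each orbit. The vertices $v_1,\dots,v_p$ of $Y$ have stabilizers $G_1,\dots,G_p$. The edges of $Y$ join $v_k$ to $v_{l(k)}$, for $k\ge2$, and have stabilizers $H_k$.
\end{theorem}

For $\gamma\in G$, the intersection $Y\cap Y\gamma$ consists of the vertices and edges of $Y$ fixed by $\gamma$. It is nonempty exactly when $\gamma\in\bigcup_kG_k$. In that case it is a tree, so it has one more vertex than it has edges. Hence every sparse $f$ satisfies
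\begin{equation}\label{eq:euler}
f=\sum_{k=1}^pf|_{G_k}-\sum_{k=2}^pf|_{H_k}.
\end{equation}

The second tool is the archimedean Positivstellensatz \cite{HM04}, applied to matrices over a group algebra; see also \cite{Oza13}.

\begin{theorem}\label{th:psatz}
Let $\Lambda$ be a group, and let $\Omega=\Omega^*$ be a matrix over $\C\Lambda$ that is positive definite in every unitary representation. Then there is $c>0$ such that $\Omega\succeq c$ in all of them, and $\Omega=R^*R$ for a rectangular matrix $R$ over $\C\Lambda$.
\end{theorem}

In particular, $C-\Omega$ has such a factorization for any self-adjoint $\Omega$ and all large $C$.

The third tool is the theorem of Cohn and Lewin \cite{Coh64,Lew69}: if $F$ is a free group, then every submodule of a free $\C F$-module is free. Ranks are well defined because of the augmentation $\C F\to\C$. We need the following standard consequence, which is the only place where Assumption~\ref{hyp:group}(ii) enters.

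\begin{lemma}\label{lem:summand}
Let $H$ be virtually free and let $Z\subseteq(\C H)^d$. Then the submodule $N:=\{a\in(\C H)^d:z^*a=0\text{ for all }z\in Z\}$ is the range of an idempotent matrix over $\C H$.
\end{lemma}

\begin{proof}
Let $F\le H$ be free of finite index, so that $(\C H)^d$ is a free $\C F$-module of finite rank. Suppose that $N'\supsetneq N$ is a direct summand over $\C F$, and choose $z\in Z$ with $z^*N'\ne0$. The submodule $z^*N'\subseteq\C H$ is free over $\C F$, so the surjection $N'\to z^*N'$ splits. Its kernel is a direct summand of smaller rank that still contains $N$. Starting from $(\C H)^d$, we reach $N$ in finitely many steps. Thus there is a $\C F$-linear projection $Q_0$ onto $N$. The average of the maps $a\mapsto Q_0(ah^{-1})h$ over the cosets $Fh$ is a $\C H$-linear projection onto $N$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
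Let Assumption~\ref{hyp:group} hold, and let $f\in\cM(S)$ be sparse. Then there is $\rho\in(0,1)$ such that
\[
f+\rho^s\in\cM(S)^{\sparse}_s\qquad\text{for all sufficiently large }s.
\]
If all the groups $H_k$ are finite, then $f\in\cM(S)_s^{\sparse}$ for some $s$.
\end{theorem}

The proof occupies the rest of this section.

\subsection{Removing the weights}
Write $f=b^*\mathbf w b$, where $b\in(\C G)^\ell$ and $\mathbf w$ is diagonal. The $i$-th diagonal entry $w_i$ is a positive multiple of an element of $S_{k(i)}\cup\{1\}$. After rescaling, Theorem~\ref{th:psatz} gives columns $t_i$ over $\C G_{k(i)}$ with $w_i=1-t_i^*t_i$. Let $t$ be the block diagonal $\ell'\times\ell$ matrix with blocks $t_i$, so that $\mathbf w=1-t^*t$. Put
\[
\cE:=(\C G)^\ell\oplus(\C G)^{\ell'},\qquad\Theta:=1\oplus(-1),\qquad g:=(b,tb)\in\cE .
\]
For $a=(a^+,a^-)\in\cE$ let $\partial a:=a^--ta^+$. Then $f=g^*\Theta g$ and $\partial g=0$.

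For a subgroup $\Lambda$ write $[a,a']_\Lambda:=(a^*\Theta a')|_\Lambda$. The trivial subgroup gives a scalar hermitian form $[a,a']$. It is invariant under right multiplication by $G$, and
\[
[a,a']_\Lambda=\sum_{\gamma\in\Lambda}[a\gamma,a']\,\gamma .
\]
The symbol $\perp$ refers to this scalar form. All complements are taken in $\cE$, that is, among \emph{finitely supported} vectors. We will use two formal properties: $W^{\perp\perp\perp}=W^\perp$, and $W\perp W'$ implies $W^{\perp\perp}\perp W'^{\perp\perp}$.

The number $[g\gamma,g\gamma']$ is the coefficient of $\gamma\gamma'^{-1}$ in $f$. Since $f$ is sparse,
\begin{equation}\label{eq:orth}
g\gamma\perp g\gamma'\qquad\text{whenever }Y\gamma\cap Y\gamma'=\emptyset .
\end{equation}

Assign the type $k(i)$ to the $i$-th coordinate of $(\C G)^\ell$ and to the coordinates of $(\C G)^{\ell'}$ that index the rows of $t_i$. The basis vector with entry $x\in G$ in a coordinate of type $k$ is said to be \emph{located} at the vertex $v_kx$. A vector is located in a set of vertices if all its terms are. Since $G_k$ fixes $v_k$, multiplication by $t$ or $t^*$ preserves locations.

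Finally, choose a finite subtree $K\supseteq Y$ that contains $Yx^{-1}$ for every $x$ in the support of $g$. Then
\begin{equation}\label{eq:K}
Y\gamma\subseteq Kx\qquad\text{whenever $x$ is in the support of }g\gamma .
\end{equation}

\subsection{Splitting along the tree}
For an oriented edge $e$ of $\cT$, let $\bar e$ be its reverse. Let $\cT_e$ be the component that contains the head of $e$ after $e$ is deleted. Define
\begin{align*}
V_e&:=\operatorname{span}\{g\gamma:Y\gamma\subseteq\cT_e\},\\
D_e&:=\{a\in\cE:Kx\subseteq\cT_e\text{ for all $x$ in the support of }a\}.
\end{align*}
By \eqref{eq:orth} we have $V_e\perp V_{\bar e}$, and $V_e\perp V_{e'}$ for distinct edges with the same tail. By \eqref{eq:K} we have $D_e\perp V_{\bar e}$.

\begin{lemma}\label{lem:split}
There are subspaces $W_e\subseteq\cE$, indexed by the oriented edges of $\cT$, such that:
\begin{enumerate}[\rm(i)]
\item $W_{e\gamma}=W_e\gamma$ for $\gamma\in G$, and $W_{\bar e}=W_e^\perp$;
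\item $W_e\perp W_{e'}$ for distinct edges $e,e'$ with the same tail;
\item $V_e\subseteq W_e$;
\item $D_e\subseteq W_e$, and $\partial a$ is located in $\cT_e$ for every $a\in W_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a family satisfying (i) and (ii) a \emph{splitting}. The spaces $W_e^0$ of all vectors located in $\cT_e$ form a splitting, and $D_e\subseteq W_e^0$ because $Y\subseteq K$.

Let $V_e^r$ be spanned by those $g\gamma$ for which $Y\gamma$ lies in $\cT_e$ and has distance at least $r$ from the head of $e$. Thus $V_e^0=V_e$. If $r$ is at least the diameter $r_0$ of $K$, then \eqref{eq:K} gives $V_e^r\subseteq D_e\subseteq W_e^0$. We now lower $r$ one step at a time.

A proper two-coloring of the vertices of $Y$ extends to a $G$-invariant proper coloring of $\cT$. Fix a color $c$ and an integer $r\ge0$. Suppose that a splitting $(W_e)$ satisfies
\begin{equation}\label{eq:step}
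V_e^{r+1}\subseteq W_e\qquad\text{whenever the head of $e$ has color }c .
\end{equation}
For each $e$ whose \emph{tail} has color $c$, put
\[
W'_e:=(W_e+V_e^r)^{\perp\perp},\qquad W'_{\bar e}:=(W_e+V^r_e)^\perp=W_{\bar e}\cap(V_e^r)^\perp .
\]
The new family satisfies (i). At a vertex of the other color the outgoing spaces have only become smaller, so (ii) holds there. Let $e\neq e'$ have a common tail of color $c$. By \eqref{eq:step},
\[
V_e^r\subseteq V_{\bar e'}^{r+1}\subseteq W_{\bar e'}=W_{e'}^\perp,
\]
and likewise $V^r_{e'}\perp W_e$. Also $W_e\perp W_{e'}$ and $V_e^r\perp V_{e'}^r$. Hence $W_e+V_e^r\perp W_{e'}+V_{e'}^r$, and so $W'_e\perp W'_{e'}$. Therefore $(W'_e)$ is a splitting. It satisfies $V_e^r\subseteq W'_e$ whenever the head of $e$ has the other color.

Starting from $(W_e^0)$, we can thus perform this step with $r=r_0,r_0-1,\dots,1,0$ and once more with $r=0$, alternating the colors. Let $(W_e)$ be the result. The last step puts $V_e$ into $W_e$ for one orientation $e$ of each edge. The step before it put $V_{\bar e}$ into $W_{\bar e}$, and this inclusion survives because $V_{\bar e}\perp V_e$. This proves (iii).

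Each step either enlarges the space at $e$ or intersects it with a space containing $V_{\bar e}^\perp$. Consequently
\[
W_e^0\cap V_{\bar e}^\perp\subseteq W_e\qquad\text{for all }e .
\]
In particular $D_e\subseteq W_e$. Next, let $y\in(\C G)^{\ell'}$ be located in $\cT_{\bar e}$, and put $z:=(t^*y,y)\in W^0_{\bar e}$. For all $a\in\cE$ we have $z^*\Theta a=-y^*\partial a$. So $z$ is orthogonal to every $g\gamma$, whence $z\in W_{\bar e}$. For $a\in W_e$, the identity coefficient of $y^*\partial a$ therefore vanishes for all such $y$. This says that $\partial a$ is located in $\cT_e$.
\end{proof}

The splitting gives a whole family of decompositions of $f$. Let $e_k$ be the edge of $Y$ from $v_k$ to $v_{l(k)}$.

\begin{lemma}\label{lem:identity}
Choose any $a_e\in W_e$ for each oriented edge $e$ of $Y$, and put
\[
q_k:=g-\sum_{\substack{e\text{ in }Y\\ \text{with tail }v_k}}a_e\quad(k\ge1),\qquad r_k:=g-a_{e_k}-a_{\bar e_k}\quad(k\ge2).
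\]
Then
\begin{equation}\label{eq:identity}
f=\sum_{k=1}^p[q_k,q_k]_{G_k}-\sum_{k=2}^p[r_k,r_k]_{H_k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $H_e$ be the stabilizer of $e$, and put
\[
h_e:=[a_e,a_e]_{H_e}-[g,a_e]_{H_e}-[a_e,g]_{H_e}.
\]
Let $e,e'$ be edges of $Y$ with tail $v_k$, and let $\gamma\in G_k$. If $\gamma\notin H_e$, then $Y\gamma$ contains $v_k$ but not $e$. In that case $g\gamma\in V_{\bar e}\subseteq W_{\bar e}$, so $[g\gamma,a_e]=0$. Also, $a_{e'}\gamma\in W_{e'\gamma}$ is orthogonal to $a_e$ unless $e'\gamma=e$, that is, unless $e'=e$ and $\gamma\in H_e$. Hence
\[
[q_k,q_k]_{G_k}=f|_{G_k}+\sum_{e\text{ in $Y$ with tail }v_k}h_e .
\]
The spaces $W_{e_k}$ and $W_{\bar e_k}$ are orthogonal and $H_k$-invariant, so
\[
[r_k,r_k]_{H_k}=f|_{H_k}+h_{e_k}+h_{\bar e_k}.
\]
The terms $h_e$ cancel in \eqref{eq:identity}, and what remains is \eqref{eq:euler}.
\end{proof}

\subsection{A spectral gap on each separator}
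Our next task is to make the residuals $r_k$ small. Fix $k\ge2$ and write $e=e_k$, $H=H_k$. Let $\cE_e$ consist of the vectors supported on
\[
\{x\in G:e\text{ is an edge of }Kx\}.
\]
This set is a finite union of cosets $xH$, because $K$ is finite. In $H$-coordinates we thus have $\cE_e=(\C H)^d$ for some $d$, and $[a,a']_H=a^*\Theta a'$, where $\Theta$ is again a diagonal matrix of signs. By \eqref{eq:K}, $g\in\cE_e$.

Since each $Kx$ is connected, there is an orthogonal decomposition $\cE=D_e\oplus\cE_e\oplus D_{\bar e}$. Lemma~\ref{lem:split} gives $D_e\subseteq W_e\subseteq D_e\oplus\cE_e$. Therefore $W_e=D_e\oplus N_e$, where $N_e:=W_e\cap\cE_e$, and similarly for $\bar e$. The submodules $N_e$ and $N_{\bar e}$ are each other's complements in $\cE_e$. As they are $H$-invariant,
\[
N_e=\{a\in(\C H)^d:z^*\Theta a=0\text{ for all }z\in N_{\bar e}\}.
\]
By Lemma~\ref{lem:summand}, $N_e$ is the range of an idempotent matrix $Q$ over $\C H$. Then $N_{\bar e}=\ker(Q^*\Theta)$ is the range of the idempotent $Q':=1-\Theta Q^*\Theta$.

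\begin{lemma}\label{lem:gap}
The matrix $\Delta:=QQ^*+Q'Q'^*$ is positive definite in every unitary representation of $H$.
\end{lemma}

\begin{proof}
Otherwise there are a representation $\pi$ on $\cH$ and a nonzero $\eta\in\cH^d$ with $\pi(Q^*)\eta=\pi(Q'^*)\eta=0$. Put $\zeta:=\Theta\eta$. Since $Q'^*=1-\Theta Q\Theta$, we obtain
\[
\pi(Q)\zeta=\zeta,\qquad\pi(Q')\zeta=\zeta,\qquad\langle\zeta,\Theta\zeta\rangle=\langle\pi(Q)\zeta,\eta\rangle=0 .
\]
Regard $\cH^d=\cE_e\otimes_{\C H}\cH$ as a subspace of $\cE\otimes_{\C H}\cH$. The latter consists of the finitely supported vectors in $\ell+\ell'$ copies of the representation induced from $\pi$.

The module $(\C G)^{\ell'}$ is the direct sum of its parts located in $\cT_e$ and in $\cT_{\bar e}$. Both parts are $H$-invariant, so the sum stays direct after tensoring with $\cH$. The columns of $Q$ lie in $W_e$, and those of $Q'$ lie in $W_{\bar e}$. By Lemma~\ref{lem:split}(iv), $\partial\zeta$ lies in both summands, so $\partial\zeta=0$. Thus $\zeta=(\zeta^+,t\zeta^+)$ with $\zeta^+\neq0$, and
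\[
0=\langle\zeta,\Theta\zeta\rangle=\|\zeta^+\|^2-\|t\zeta^+\|^2=\langle\mathbf w\zeta^+,\zeta^+\rangle .
\]
This contradicts Assumption~\ref{hyp:group}(iii).
\end{proof}

By Theorem~\ref{th:psatz}, $\Delta$ is bounded below by a positive constant. For large $\kappa$ the matrix $T:=1-\Delta/\kappa$ therefore has norm less than some $\theta<1$ in every unitary representation. A second application of that theorem gives a matrix $R$ over $\C H$ with
\begin{equation}\label{eq:contr}
\theta^2-T^2=R^*R .
\end{equation}
We may use the same $\theta$ for all $k$. For $m\ge1$ define, in $H$-coordinates,
\begin{equation}\label{eq:choice}
y:=\frac1\kappa\sum_{i=0}^{m-1}T^ig,\qquad a_e:=QQ^*y\in W_e,\qquad a_{\bar e}:=Q'Q'^*y\in W_{\bar e}.
\end{equation}
The residual is $r_k=g-\Delta y=T^mg$.

\subsection{Restoring the weights}
Put $u_k:=tq_k^+$ and $\delta_k:=\partial q_k$, so that $q_k^-=u_k+\delta_k$. Then
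\begin{equation}\label{eq:restore}
[q_k,q_k]_{G_k}=\bigl((q_k^+)^*\mathbf w\,q_k^+\bigr)\big|_{G_k}-\bigl(u_k^*\delta_k+\delta_k^*u_k+\delta_k^*\delta_k\bigr)\big|_{G_k}.
\end{equation}
The first term involves constraints from all cliques. The next lemma shows that it nevertheless has a certificate in the $k$-th clique alone.

\begin{lemma}\label{lem:local}
Fix $w\in S_l\cup\{1\}$ and finitely many cosets $x_\alpha G_k$. There is a constant $C$ with the following property. If $q=\sum_\alpha x_\alpha q_\alpha$, where $q_\alpha\in\C G_k$ and $\deg q_\alpha\le s$, then $(q^*wq)|_{G_k}\in\cM(S)^k_{s+C}$.
\end{lemma}

\begin{proof}
We have $(q^*wq)|_{G_k}=\sum q_\alpha^*\Omega_{\alpha\beta}q_\beta$, where $\Omega_{\alpha\beta}:=(x_\alpha^{-1}wx_\beta)|_{G_k}$. This entry vanishes unless $x_\alpha$ and $x_\beta$ lie in the same double coset $G_lxG_k$, so we may treat one double coset at a time. Changing the representatives $x_\alpha$ changes the degrees by a bounded amount.

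If $v_lx=v_k$, then $l=k$ and $q\in\C G_k$, and the claim is clear. Otherwise, after multiplying $x$ on the right by an element of $G_k$, the path from $v_k$ to $v_lx$ starts with an edge of $Y$. Let $H$ be the stabilizer of that edge, and choose all $x_\alpha$ in $G_lx$. Each group element occurring in $x_\alpha^{-1}wx_\beta$ fixes $v_lx$. If it also fixes $v_k$, then it lies in $H$. Hence $\Omega_{\alpha\beta}=(x_\alpha^{-1}wx_\beta)|_H$.

For a unitary representation $\pi$ of $H$ on $\cH$, the matrix $\pi(\Omega)$ is thus the compression of $w$, in the induced representation, to $\bigoplus_\alpha x_\alpha\otimes\cH$. It is positive definite by Assumption~\ref{hyp:group}(iii). By Theorem~\ref{th:psatz}, $\Omega$ is a hermitian square of a fixed matrix over $\C H\subseteq\C G_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Make the choice \eqref{eq:choice} on every edge of $Y$. Below, $C$ denotes constants independent of $m$. The vectors $q_k$, $u_k$ and $\delta_k$ are supported on finitely many cosets $xG_k$ that do not depend on $m$. We write them in $G_k$-coordinates. These coordinates have degree at most $Cm$. By Lemma~\ref{lem:local}, the first term in \eqref{eq:restore} lies in $\cM(S)^k_{Cm}$.

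It remains to certify, in degree $Cm$, that the other terms are small. For a column $a$ over $\C G_k$ depending on $m$, write $a=\cO(\varepsilon_m)$ if $\deg a\le Cm$ and $C\varepsilon_m^2-a^*a$ is a sum of hermitian squares of elements of $\C G_k$ of degree at most $Cm$. By Theorem~\ref{th:psatz}, this property is preserved under left multiplication by a fixed matrix. Sums are controlled by
\begin{equation}\label{eq:cs}
j\sum_{i=1}^j a_i^*a_i-\Bigl(\sum_{i=1}^j a_i\Bigr)^*\Bigl(\sum_{i=1}^j a_i\Bigr)=\sum_{i<i'}(a_i-a_{i'})^*(a_i-a_{i'}).
\end{equation}

Consider an edge $e$ of $Y$ with tail $v_k$ and stabilizer $H$. In $H$-coordinates, \eqref{eq:contr} gives
\[
\theta^{2i}g^*g-(T^ig)^*(T^ig)=\sum_{j=0}^{i-1}\theta^{2(i-1-j)}(RT^jg)^*(RT^jg).
\]
Since $C-g^*g$ is an SOHS, the residual $r=T^mg$ of this edge is $\cO(\theta^m)$. With \eqref{eq:cs} we also get $y=\cO(m)$. A fixed $\C H$-linear map from $(\C H)^d$ to columns over $\C G_k$ is left multiplication by a fixed matrix. Therefore $u_k=\cO(m)$.

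Next, $\partial r=-\partial a_e-\partial a_{\bar e}$. By Lemma~\ref{lem:split}(iv), $-\partial a_e$ is the part of $\partial r$ located in $\cT_e$. So it is the image of $r$ under a fixed $\C H$-linear map. Summing over the edges of $Y$ with tail $v_k$, we obtain $\delta_k=\cO(\theta^m)$.

The second term in \eqref{eq:restore} equals $a^*a'+a'^*a$ for $a=u_k+\delta_k/2$ and $a'=\delta_k$. The term $[r_k,r_k]_{H_k}$ has the same form, with $a=\Theta r_k/2$ and $a'=r_k$. In both cases $a=\cO(m)$ and $a'=\cO(\theta^m)$. With $\eta:=\theta^m/m$, the identity
\[
\eta\,a^*a+\eta^{-1}a'^*a'-(a^*a'+a'^*a)=\eta^{-1}(\eta a-a')^*(\eta a-a')
\]
shows that $Cm\theta^m-(a^*a'+a'^*a)\in\cM(S)^k_{Cm}$. Now \eqref{eq:identity} and \eqref{eq:restore} give
\[
f+Cm\theta^m\in\cM(S)^{\sparse}_{Cm}\qquad(m\ge1).
\]
Take $m=\lfloor s/C\rfloor$ and any $\rho$ with $\theta^{1/C}<\rho<1$. This proves the first assertion.

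If all $H_k$ are finite, then each $\Delta$ is invertible over $\C H_k$. Use $y:=\Delta^{-1}g$ in \eqref{eq:choice}. Then all $r_k$ vanish, hence so do all $\delta_k$, and no error term remains.
\end{proof}

\section{Eigenvalue Optimization with Symmetric Variables}\label{sec:eig}

We return to the free algebra $\R\langle\uX\rangle$ and the hierarchy \eqref{eq:hier}.

\begin{theorem}\label{th:sym}
Let Assumption~\ref{hyp:slater} hold, and let $f\in\cM(S)$ be sparse. Then there is $\rho\in(0,1)$ such that $f+\rho^s\in\cM(S)_s^{\sparse}$ for all sufficiently large $s$.
\end{theorem}

\begin{proof}
Let $N$ be large, and let $G$ be the free group on letters $U_{ij}$, where $i\le n$ and $j\le N$. Its cliques are $I_k\times\{1,\dots,N\}$. Define a $*$-homomorphism into $\C G$ by
\[
\iota(X_i):=\frac1{2N}\sum_{j=1}^N(U_{ij}+U_{ij}^{-1}).
\]
If $\bar u$ is the mean of unitaries $u_1,\dots,u_{2N}$, then $1-\bar u^*\bar u$ is the mean of the squares $(u_j-\bar u)^*(u_j-\bar u)$. So $\iota(1-X_i^2)$ is an SOHS. Hence $\iota(f)$ is a sparse element of $\cM(S')$, where $S'_k:=\iota(S_k\setminus\Dbb)$.

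Parts (i) and (ii) of Assumption~\ref{hyp:group} are clear. For (iii), let $\pi$ be induced from $H_k$. The operators $A_i:=\pi(\iota(X_i))$ are self-adjoint contractions. If $i\notin J_k$, then the group generated by $U_{i1},\dots,U_{iN}$ meets every conjugate of $H_k$ trivially, so it acts by a multiple of its regular representation. Kesten's formula \cite{Kes59} gives $\|A_i\|=\sqrt{2N-1}/N$. For $w\in S\setminus\Dbb$, replacing these $A_i$ by $0$ therefore changes $w(\uA)$ by $O(N^{-1/2})$, uniformly in $\pi$. By Assumption~\ref{hyp:slater}, $w(\uA)\succeq c/2$ for large $N$. Theorem~\ref{th:main} now gives
\begin{equation}\label{eq:lifted}
\iota(f)+\rho^s\in\cM(S')^{\sparse}_s\qquad\text{for large }s.
\end{equation}

We return to symmetric variables by a polynomial form of the Halmos dilation. Consider columns $\xi=(\xi_0,(\xi_{ij}))$ with entries in $\C\langle\uX\rangle$, and the form
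\[
(\xi\mid\xi'):=\xi_0^*\xi_0'+\sum_{i,j}\xi_{ij}^*(1-X_i^2)\xi'_{ij}.
\]
Let $U_{ij}^{\pm1}$ act on the pair $(\xi_0,\xi_{ij})$ by
\[
\begin{pmatrix}X_i&\mp(1-X_i^2)\\ \pm1&X_i\end{pmatrix},
\]
and on all other coordinates by the scalar $\pm\sqrt{-1}$. These two maps are mutually inverse and preserve the form, so we obtain an action of $G$. The element $\iota(X_i)$ acts diagonally: by $X_i$ on $\xi_0$, by $X_i/N$ on each $\xi_{ij}$, and by $0$ on the remaining coordinates.

Let $\mathbf e:=(1,0,\dots,0)$ and $\Phi(a):=(\mathbf e\mid a\mathbf e)$ for $a\in\C G$. Then $\Phi\circ\iota$ is the identity. Suppose that $q\in\C G_k$ has degree at most $s$. The entries of $\xi:=q\mathbf e$ lie in $\C\langle\uX(I_k)\rangle$ and have degree at most $2s$, and $\xi_{ij}=0$ for $i\notin I_k$. For $w\in(S_k\setminus\Dbb)\cup\{1\}$ we get
\[
\Phi(q^*\iota(w)q)=\xi_0^*w\,\xi_0+\sum_{i\in I_k}\sum_{j}\xi_{ij}^*(1-X_i^2)\,w(0,\dots,0,X_i/N,0,\dots,0)\,\xi_{ij}.
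\]
Since $w(0)>0$, the univariate weights in the last sum are nonnegative on $[-1,1]$ when $N$ is large. By the Markov--Luk\'acs theorem, they lie in the quadratic module of $1-X_i^2$.

Thus $\Phi$ turns \eqref{eq:lifted} into a sparse certificate for $f+\rho^s$ of order $2s+O(1)$. Taking real parts of the coefficients gives a certificate over $\R$. The claim follows after increasing $\rho$.
\end{proof}

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{hyp:slater} hold, and let $f$ be symmetric and sparse.
\begin{enumerate}[\rm(i)]
\item The bounds $\lambda_s^{\sparse}(f,S)$ converge to $\lambda_{\min}(f,S)$.
\item If the dense hierarchy is exact for $f$, then there is $\rho<1$ such that
\[
0\le\lambda_{\min}(f,S)-\lambda^{\sparse}_s(f,S)\le\rho^s\qquad\text{for all large }s.
\]
\item Suppose that each $w\in S$ is an affine polynomial minus a sum of squares of linear forms. Then the estimate in \textup{(ii)} holds for every symmetric sparse $f$. This includes the nc polydisc.
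\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:sym} to $f-\lambda$, with $\lambda<\lambda_{\min}(f,S)$ for (i) and $\lambda=\lambda_{\min}(f,S)$ for (ii). In (iii), the constraints are concave and positive at $0$. For such constraints, the convex Positivstellensatz \cite[Theorem~1.1]{HKM12} states that every symmetric polynomial that is positive semidefinite on $\mathcal D_S$ belongs to $\cM(S)$.
\end{proof}

The rate is optimal, and $\rho$ cannot be chosen in terms of the degree and the pattern alone.

\begin{example}\label{ex:runge}
Let $S=\Dbb$, $I_1=\{1,2\}$ and $I_2=\{2,3\}$. For $N\ge1$ put
\[
f:=(1-NX_2X_1+X_3)^*(1-NX_2X_1+X_3)+(X_1+NX_2X_3)^*(X_1+NX_2X_3).
\]
This is an nc version of a commutative example without finite convergence in \cite{NQTZ24}. The terms containing both $X_1$ and $X_3$ cancel, so $f=f_1+f_2$ with
\[
f_1=(1-NX_2X_1)^*(1-NX_2X_1)+X_1^2,\qquad f_2\in\R\langle X_2,X_3\rangle .
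\]
For $y\in[-1,1]$ put $\phi(y):=(1+N^2y^2)^{-1}$. At the scalar point $(Ny\phi(y),y,-\phi(y))$ of the polydisc, $f$ vanishes and $f_1$ equals $\phi(y)$. In particular $\lambda_{\min}(f,\Dbb)=0$.

Suppose that $f+\varepsilon=\sigma_1+\sigma_2$ with $\sigma_k\in\cM(\Dbb)^k_s$ and $s\ge2$. Then $h:=f_1-\sigma_1$ is a polynomial in $X_2$ of degree at most $2s$. Evaluation at the points above gives $0\le\phi-h\le\varepsilon$ on $[-1,1]$. Substitute $y=\cos\vartheta$ and take the Fourier coefficient of index $2s+2$. With $\nu:=\sqrt{1+N^2}$, this yields
\[
\lambda_{\min}(f,\Dbb)-\lambda_s^{\sparse}(f,\Dbb)\ \ge\ \frac1\nu\Bigl(\frac{\nu-1}{\nu+1}\Bigr)^{s+1}.
\]
\end{example}

Some hypothesis on the constraints is needed even for convergence. For this reason we have not used \cite[Theorem~3.3]{KMP22}, which assumes only RIP and boundedness.

\begin{example}\label{ex:hyp}
Keep the cliques of Example~\ref{ex:runge}, and let $S=\Dbb\cup\{X_2-X_3^2\}$. Then $f:=X_1X_2X_1$ belongs to $\cM(S)$. In a sparse certificate $f+\varepsilon=\sigma_1+\sigma_2$, the term $\sigma_2$ is a polynomial $h(X_2)$ with $h(1)\ge0$. Evaluate $\sigma_1$ at $X_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $X_2=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. Its upper left entry is $\varepsilon-1-h(1)$, so $\varepsilon\ge1$.
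\end{example}

\section{Eigenvalue Optimization with Partially Commuting Variables}\label{sec:graph}

For a finite graph $\Gamma$, let $W(\Gamma)$ be the group with generators $U_i$ indexed by the vertices, and relations $U_i^2=1$ for all $i$ and $U_iU_j=U_jU_i$ for adjacent $i,j$. An induced subgraph generates a retract of $W(\Gamma)$, since the other generators can be sent to $1$.

A \emph{problem with separator graph $\Gamma$} is given by a graph on $\{1,\dots,n\}$ and cliques $I_1,\dots,I_p$ satisfying RIP, such that each edge lies in some $I_k$ and each separator induces a copy of $\Gamma$. Here $G_k$ is the group of the subgraph induced on $I_k$, the set $S$ is empty, and the objective is self-adjoint and sparse. The retractions show that Assumption~\ref{hyp:group}(i) holds. Recall that a graph is \emph{chordal} if it has no induced cycle of length at least four.

\begin{theorem}\label{th:tri}
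Fix a finite graph $\Gamma$. Consider the problems with separator graph $\Gamma$ whose dense hierarchy is exact, and write $\varepsilon_s:=\lambda_{\min}(f)-\lambda_s^{\sparse}(f)$.
\begin{enumerate}[\rm(i)]
\item If $\Gamma$ is complete, then each of them has $\varepsilon_s=0$ for large $s$.
\item If $\Gamma$ is chordal but not complete, then each of them has $\varepsilon_s\le\rho^s$ for some $\rho<1$ and all large $s$. At least one has $\varepsilon_s\ge\rho_0^s$ for some $\rho_0>0$ and all large $s$.
\item If $\Gamma$ is not chordal, then at least one has $\varepsilon_s\ge c_0s^{-2}$ for some $c_0>0$ and all large $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $H:=W(\Gamma)$. If $\Gamma$ is complete, then $H$ is finite. If $\Gamma$ is chordal, then its maximal complete subgraphs can be ordered to satisfy RIP. So $H$ is an amalgam of a finite tree of finite groups, and it is virtually free \cite[\S II.2.6]{Ser80}. The upper bounds follow from Theorem~\ref{th:main}.

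For the lower bounds we choose a subgroup $\Lambda\le H$, columns $A,B,c$ over $\C\Lambda$ with $B^*A=0$, and characters $\chi$ of $\Lambda$ depending on $z=e^{i\vartheta}$.

In case (ii), take two nonadjacent vertices $j,j'$, and let $\Lambda$ be the infinite cyclic group generated by $a:=U_jU_{j'}$. Put
\[
A:=(a-1,\ 1)^T,\qquad B:=(-1,\ a^{-1}-1)^T,\qquad c:=(1,0)^T,
\]
and set $\chi(a):=z$ and $\tau:=1$.

In case (iii), take an induced cycle of length at least four. Its group is the reflection group of a right-angled Euclidean or hyperbolic polygon \cite[Chapter~6]{Dav08}. So it has a subgroup of finite index of the form
\[
\Lambda=\langle a_1,b_1,\dots,a_d,b_d\mid r\rangle,\qquad r=\prod_{j=1}^da_jb_ja_j^{-1}b_j^{-1},\qquad d\ge1 .
\]
Let $A:=(a_1-1,b_1-1,\dots,a_d-1,b_d-1)^T$, and let $B^*$ be the row of Fox derivatives of $r$. The fundamental formula of \cite{Fox53} reads $B^*A=r-1=0$. Put $c:=(b_1-1,0,\dots,0)^T$. Given $\tau\in(0,1]$, choose $z'$ on the unit circle with $|z'-1|^2=\tau$. Let $\chi$ send $a_1$ to $z$, $b_1$ to $z'$, and the other generators to $1$. Then
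\[
\chi(A)=(z-1,\ z'-1,\ 0,\dots,0)^T,\qquad\chi(B)^*=(1-z',\ z-1,\ 0,\dots,0).
\]

In both cases, $\chi(A)$ and $\chi(B)$ are orthogonal vectors of squared norm $|z-1|^2+\tau$. Their span contains $\chi(c)$, and $\|\chi(c)\|^2=|\chi(B)^*\chi(c)|=\tau$. Hence there are $\alpha,\beta\in\C$ of modulus at most $1$ such that
\begin{equation}\label{eq:phi}
\chi(c)+\chi(A)\alpha+\chi(B)\beta=0,\qquad\|\chi(B)\beta\|^2=\phi(\vartheta):=\frac{\tau^2}{2+\tau-2\cos\vartheta}.
\end{equation}

Form two cliques, each consisting of $\Gamma$ and four new isolated vertices. Call the new generators $U'_1,\dots,U'_4$ and $U''_1,\dots,U''_4$. Put
\begin{gather*}
u:=U_1'U_2'+U'_3U'_4,\qquad v:=U_1''U_2''+U_3''U_4'',\\
f:=(c+Au+Bv)^*(c+Au+Bv).
\end{gather*}
Since $B^*A=0$, we have $f=f_1+f_2$ with $f_1:=(c+Au)^*(c+Au)$ and $f_2\in\C G_2$.

The four products in $u$ and $v$, together with $\Lambda$, generate the free product $\tilde\Lambda$ of $\Lambda$ with a free group of rank four. Extend $\chi$ to $\tilde\Lambda$ so that $\chi(u)=\alpha$ and $\chi(v)=\beta$. By \eqref{eq:coord}, $L(q):=\chi(q|_{\tilde\Lambda})$ is a state on $\C G$. By \eqref{eq:phi}, $L(f)=0$ and $L(f_1)=\phi(\vartheta)$. Thus $\lambda_{\min}(f)=0$, and the dense hierarchy is exact.

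Suppose that $f+\varepsilon=\sigma_1+\sigma_2$ is a sparse certificate of large order $s$. Then $h:=f_1-\sigma_1$ lies in $\C G_1\cap\C G_2=\C H$ and has degree at most $2s$. Applying $L$ gives
\[
0\le\phi(\vartheta)-\chi(h|_\Lambda)\le\varepsilon\qquad\text{for all }\vartheta .
\]
The group $\Lambda$ has finite index in a retract of $G_1$. So the elements in the support of $h|_\Lambda$ have length $O(s)$ in the generators of $\Lambda$. Hence $\chi(h|_\Lambda)$ is a trigonometric polynomial in $\vartheta$ of degree at most $N:=Cs$, for an integer $C$ independent of $s$ and $\tau$.

Define $\mu>0$ by $2\cosh\mu=2+\tau$, so that $\mu\le\sqrt\tau$. The Fourier coefficients of $\phi$ are
\[
\hat\phi(j)=\frac{\tau^2e^{-|j|\mu}}{\sqrt{\tau^2+4\tau}}\ \ge\ \frac{\tau^{3/2}e^{-|j|\sqrt\tau}}{\sqrt5}.
\]
Integrate $\phi-\chi(h|_\Lambda)$ against $e^{-2iN\vartheta}\sum_{|j|<N}(1-|j|/N)e^{ij\vartheta}$. This shifted Fej\'er kernel has $L^1$-norm one and annihilates $\chi(h|_\Lambda)$. Its coefficients are nonnegative and sum to $N$. Therefore
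\[
\varepsilon\ \ge\ N\tau^{3/2}e^{-3N\sqrt\tau}/\sqrt5 .
\]
Taking $\tau=1$ proves the lower bound in (ii), and taking $\tau=N^{-2}$ proves (iii).
\end{proof}

\section{Application to Bell Inequalities}\label{sec:bell}

Consider two parties, each with finitely many measurements having $o$ outcomes. Encode these by unitaries $A_x$ and $B_y$, subject to $A_x^o=B_y^o=1$ and $A_xB_y=B_yA_x$. Let $P_{a|x}$ and $Q_{b|y}$ be their spectral projections in the group algebra. A \emph{Bell operator} is an element
\[
\beta=\sum_x\beta_x,\qquad\beta_x=\sum_{a,b,y}\beta_{abxy}P_{a|x}Q_{b|y},\qquad\beta_{abxy}\in\R .
\]
We may assume that the first party has at least two measurements. Let the $x$-th clique consist of $A_x$ and all the $B_y$. Every separator group is then the group $H$ generated by the $B_y$. It is a free product of finite cyclic groups, hence virtually free, and $G_x=(\mathbb Z/o\mathbb Z)\times H$. So Assumption~\ref{hyp:group} holds, and Theorem~\ref{th:main} gives the following.

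\begin{corollary}\label{cor:bell}
If $\omega\in\R$ and $\omega-\beta$ is an SOHS, of any degree, then there is $\rho<1$ such that $\omega+\rho^s-\beta$ has a sparse certificate of order $s$ for all large $s$.
\end{corollary}

The case of interest is when $\omega$ is the commuting operator value of $\beta$. The hypothesis then says that the hierarchy of \cite{NPA08} is exact. This holds for many inequalities, though not for all \cite{FKM25}.

An \emph{efficient, computationally nonsignaling strategy} consists of the following data, for each value of a security parameter $\nu$: positive semidefinite operators $\varrho_{a|x}$, and unitaries $\hat B_y$ with $\hat B_y^o=1$, all acting on polynomially many qubits. We require that:
\begin{enumerate}[\rm(i)]
\item each $\varrho_x:=\sum_a\varrho_{a|x}$ has trace one;
\item the controlled versions of the $\hat B_y$ have quantum circuits of polynomial size;
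\item every family of quantum circuits of polynomial size has negligible advantage in distinguishing $\varrho_x$ from $\varrho_1$.
\end{enumerate}
Here \emph{negligible} means $O(\nu^{-c})$ for every $c$. Such data arise from efficient provers in the compiled games of \cite{KLVY23}, when the encryption is secure against circuits of polynomial size; see \cite{NZ23,KMPSW25}. The \emph{score} of the strategy is $\sum_xL_x(\beta_x)$, where $L_x$ is the state on $\C G_x$ defined by
\[
L_x(P_{a|x}h):=\Tr\bigl(\varrho_{a|x}\,h(\hat B)\bigr)\qquad(h\in\C H).
\]

\begin{corollary}\label{cor:compiled}
If $\omega-\beta$ is an SOHS, then the score of every efficient, computationally nonsignaling strategy is at most $\omega$ plus a negligible function of $\nu$.
\end{corollary}

\begin{proof}
Write $\omega+\rho^s-\beta=\sum_x\sigma_x$ as in Corollary~\ref{cor:bell}, and put $h_x:=\sigma_x+\beta_x$. The sum of the $h_x$ is the constant $\omega+\rho^s$, and distinct groups $G_x$ intersect in $H$. Hence $h_x\in\C H$.

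By the Cauchy--Schwarz inequality, every coefficient of $\sigma_x$ is bounded in modulus by its identity coefficient. These identity coefficients are nonnegative and have a bounded sum. So the coefficients of $h_x$ are bounded by a constant $C$ independent of $s$. Since $L_x(\sigma_x)\ge0$,
\[
\sum_xL_x(\beta_x)\le\sum_xL_x(h_x)\le\omega+\rho^s+C\sum_x\sum_{\substack{\gamma\in H\\ \deg\gamma\le2s}}|L_x(\gamma)-L_1(\gamma)| .
\]

Fix $c>0$ and take $s=\lceil c\log\nu\rceil$. The last sum then has polynomially many terms. For each $\nu$, pick the largest one. The Hadamard test for $\gamma(\hat B)$ is a circuit of polynomial size whose bias on $\varrho_x$ is the real or the imaginary part of $L_x(\gamma)$. By (iii), the largest term is negligible, and so is the sum. The score is therefore at most $\omega+\nu^{-c\log(1/\rho)}$ plus a negligible function. As $c$ is arbitrary, the claim follows.
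\end{proof}

The geometric rate is what makes this argument work. It permits degrees of order $\log\nu$, at which there are only polynomially many words.

\section{Conclusion and Perspectives}\label{sec:concl}

Under Assumption~\ref{hyp:slater} or Assumption~\ref{hyp:group}, a bound proved by a dense certificate can be proved to accuracy $\varepsilon$ by a sparse certificate of degree $O(\log(1/\varepsilon))$. This order is optimal, and for partially commuting symmetries chordality of the separator graph is exactly what guarantees it.

The constants depend on the dense certificate through the gap in Lemma~\ref{lem:gap}, and Example~\ref{ex:runge} shows that they must depend on the instance. It would be useful to bound the gap independently of the number of cliques for structured families, such as translation invariant chains.

The nc polyball with overlapping cliques, studied in \cite{KMP22}, does not satisfy Assumption~\ref{hyp:slater}. Our results do not determine its rate.

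Finally, the lower bound in Theorem~\ref{th:tri}(iii) comes from a surface subgroup. We do not know whether geometric convergence can fail for every finitely presented separator group that is not virtually free.

\end{document}
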